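# Diagonal Preconditioning: Short Proofs of Concentration and Potential Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Qu, Ye and Zhou (2020) says that normalizing the columns of a sub-Gaussian design matrix changes its condition number by nearly the factor predicted by the population covariance and correlation matrices. We give a one-page, self-contained proof. A single relative bound on the sample covariance also controls its diagonal, and the result follows by comparing Rayleigh quotients. The theorem needs a correction: as printed, with universal constants for every distribution, it is false, and we give a counterexample. Our version holds for every sub-Gaussian design with nonsingular covariance. Under the normalization that the original proof tacitly uses, it gives the printed inequality with explicit constants and a smaller failure probability. We also give a short proof of the same paper's potential reduction theorem.

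**Key words:** Diagonal Preconditioning, Condition Number, Sample Correlation Matrix, Interior Point Method.

## 1. Introduction

Rescaling the columns of a data matrix is among the cheapest ways to speed up an iterative least squares solver. The convergence rate on $\min_\theta\|X\theta-y\|^2$ is governed by $\kappa(X^TX)$, where $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. One would therefore like to predict how rescaling changes this number.

Let $X$ be an $n\times p$ matrix with i.i.d. mean-zero rows of covariance $\Sigma\succ0$ and sub-Gaussian norm $K$. Let $X_0$ be $X$ with its columns scaled to unit length. Write
$$\operatorname{cor}(A)=(\operatorname{diag}A)^{-1/2}A(\operatorname{diag}A)^{-1/2},\qquad
G=\left|\frac{\kappa(X^TX)}{\kappa(\Sigma)}-\frac{\kappa(X_0^TX_0)}{\kappa(\operatorname{cor}\Sigma)}\right|.$$
For $t\ge0$, put
$$d=\min_j\Sigma_{jj},\qquad a=CK^2\sqrt{\frac pn}+\frac t{\sqrt n},\qquad b=\frac{CK^2}{d}\sqrt{\frac pn}+\frac{3t}{\sqrt n}.$$
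Theorem 1 of Qu et al. (2020), which they call their main result, asserts for universal constants $c,C$ that
$$G\le\frac{2a}{(1-a)^2}+\frac{2b}{(1-b)^2}\tag{1}$$
with probability at least
$$1-2e^{-ct^2d^2/K^4}-2e^{-ct^2/K^4}-2p\,e^{-c(K^2+dt/\sqrt p)^2/K^4}.\tag{2}$$

Their proof, the only earlier one we know, is organized as a sequence of four concentration theorems. It applies an imported matrix concentration bound to two different matrices and passes to eigenvalues by Weyl's inequality. It then handles the random scaling by concentration of the column norms, a union bound and an entrywise perturbation estimate. The asymptotic studies of sample correlation matrices by El Karoui (2009) and Heiny (2022) also treat the diagonal separately.

Our proof needs none of these separate steps, because the event
$$(1-\epsilon)\Sigma\preceq\tfrac1nX^TX\preceq(1+\epsilon)\Sigma$$
already implies the conclusion. The ingredients have precedents. We bound the probability of this event by the standard net argument (Vershynin (2018), Section 4.6), given here in full. Barzilai and Shamir (2024) use whitening to obtain relative bounds on covariance eigenvalues, and Hird et al. (2026) use the same kind of event for estimated dense preconditioners. Jambulapati et al. (2020, Proposition 2) pass a spectral bound to the diagonal in their analysis of Jacobi scaling. Our contribution is to combine these observations into a direct proof, and to correct the statement.

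Section 2 proves the main theorem and explains the correction. Section 3, which is independent of it, shortens the proof of the principal algorithmic result of Qu et al. (2020), their Theorem 4.

## 2. Column Normalization and the Condition Number

### 2.1. Concentration from a Single Event

**Definition 1.** The sub-Gaussian norm $\|x\|_{\psi_2}$ of a mean-zero random vector is the least $K$ such that $\mathbb E e^{u^Tx}\le e^{K^2\|u\|^2/2}$ for all $u$.

This is one of the two conventions in Qu et al. (2020). The other agrees with it up to universal factors, which affect only $c$ and $C$. Expanding at $u=0$ shows that the covariance of $x$ is at most $K^2I$.

Let $x_1^T,\dots,x_n^T$ be the rows of $X$, and set
$$S=\tfrac1nX^TX,\qquad z_i=\Sigma^{-1/2}x_i,\qquad L=\|z_i\|_{\psi_2}.$$
Then $X_0^TX_0=\operatorname{cor}S$ and $1\le L^2\le K^2/\lambda_{\min}(\Sigma)$.

**Lemma 1.** *For $0<\epsilon<1$, with probability at least $1-2\cdot9^pe^{-n\epsilon^2/(256L^4)}$,*
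$$(1-\epsilon)\Sigma\preceq S\preceq(1+\epsilon)\Sigma.\tag{3}$$

*Proof.* The claim is that $H=\frac1n\sum_iz_iz_i^T-I$ has operator norm at most $\epsilon$. Fix a unit vector $u$ and put $y_i=u^Tz_i$. With an independent standard normal $g$,
$$\mathbb Ee^{y_i^2/(4L^2)}=\mathbb Ee^{gy_i/(\sqrt2L)}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
So $w_i=(y_i^2-1)/(4L^2)$ has mean zero and $\mathbb Ee^{|w_i|}\le\sqrt2e^{1/4}<2$. For $|\theta|\le1$, the exponential series gives
$$\mathbb Ee^{\theta w_i}\le1+\theta^2\big(\mathbb Ee^{|w_i|}-1\big)\le e^{\theta^2}.$$
Markov's inequality with $\theta=\epsilon/(16L^2)$ now yields
$$\mathbb P\big(|u^THu|\ge\epsilon/2\big)=\mathbb P\Big(\Big|\sum_iw_i\Big|\ge2n\theta\Big)\le2e^{-n\theta^2}.$$

Take a maximal $\frac14$-separated set $\mathcal N$ of unit vectors. The open balls of radius $\frac18$ around its points are disjoint and lie in a ball of radius $\frac98$, so $|\mathcal N|\le9^p$. Choose a unit $v$ with $|v^THv|=\|H\|$, and $u\in\mathcal N$ within $\frac14$ of $v$. Then
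$$|v^THv-u^THu|=|(v-u)^TH(v+u)|\le\|H\|/2,$$
so $\|H\|\le2|u^THu|$. A union bound over $\mathcal N$ finishes the proof. ∎

**Theorem 1.** *For $0<\epsilon<1$, with probability at least $1-2\cdot9^pe^{-n\epsilon^2/(256L^4)}$, the matrix $X$ has full column rank and*
$$G\le\frac{6\epsilon}{(1-\epsilon)^2}.$$

*Proof.* Assume (3), so that $S\succ0$, and put $\rho=(1+\epsilon)/(1-\epsilon)$. Evaluating (3) at the coordinate vectors gives
$$(1-\epsilon)\operatorname{diag}\Sigma\preceq\operatorname{diag}S\preceq(1+\epsilon)\operatorname{diag}\Sigma.$$
For $A\succ0$, the numbers $\kappa(A)$ and $\kappa(\operatorname{cor}A)$ are the ratios of the maximum to the minimum, over $v\neq0$, of
$$\frac{v^TAv}{v^Tv}\qquad\text{and}\qquad\frac{v^TAv}{v^T(\operatorname{diag}A)v},$$
respectively. Changing $A$ from $\Sigma$ to $S$ multiplies the first quotient by a factor in $[1-\epsilon,1+\epsilon]$, and the second by a factor in $[\rho^{-1},\rho]$. Hence
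$$\frac{\kappa(S)}{\kappa(\Sigma)}\in[\rho^{-1},\rho],\qquad\frac{\kappa(\operatorname{cor}S)}{\kappa(\operatorname{cor}\Sigma)}\in[\rho^{-2},\rho^2].$$
Comparing both ratios with $1$,
$$G\le(\rho-1)+(\rho^2-1)=\frac{2\epsilon}{1-\epsilon}+\frac{4\epsilon}{(1-\epsilon)^2}\le\frac{6\epsilon}{(1-\epsilon)^2}.\qquad∎$$

The original form of the bound follows by choosing $\epsilon$. Put
$$K_*^2=K^2\max\{1,1/d\},\qquad\gamma=\max\{1,L^2/K_*^2\}.$$

**Corollary 1.** *Let $C=72\gamma$ and $c=1/(2304\gamma^2)$. Whenever $a,b<1$, inequality (1) holds with probability at least $1-2e^{-ct^2/K_*^4}$, which exceeds (2).*

*Moreover $\gamma=1$, so that the constants are universal, in each of these cases:*

- *$\Sigma\succeq I$;*
- *$\Sigma$ is diagonal;*
- *the rows are Gaussian, with arbitrary $\Sigma\succ0$.*

*Proof.* Let $m=CK_*^2\sqrt{p/n}+t/\sqrt n$, so that $m\le\max\{a,b\}<1$. Apply Theorem 1 with $\epsilon=m/3$. It gives $G\le2m/(1-m)^2$, which implies (1). The probability bound follows from
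$$\frac{n\epsilon^2}{256L^4}\ge\frac{C^2K_*^4p+t^2}{2304\gamma^2K_*^4}=\frac{9p}4+\frac{ct^2}{K_*^4}$$
and $\log9<9/4$. The term $2e^{-ct^2/K_*^4}$ is one of the three terms subtracted in (2).

In the first two listed cases $\lambda_{\min}(\Sigma)\ge\min\{1,d\}$, so $L\le K_*$. In the third, $L^2=1\le K^2/d$. ∎

**Remark 1.** If $d$ is redefined as $\lambda_{\min}(\Sigma)$, then $\gamma=1$ always. With this one replacement, the same proof gives (1) and (2), for $a,b<1$, with universal constants for every distribution.

### 2.2. Why the Printed Statement Needs a Correction

Corollary 1 has two qualifications that do not appear in the printed theorem. Neither can simply be dropped.

The first is the range $a,b<1$, which is implicit in the original proof. Without it, letting $t\to\infty$ in (1) and (2) would force $G=0$ almost surely.

The second is the factor $\gamma$. The original proof uses the bound $\sigma_{\min}(X)\ge\sqrt n-CK^2\sqrt p-t$. Letting $n\to\infty$ shows that this bound requires $\Sigma\succeq I$. Thus $\gamma=1$ for every distribution on which that step is valid. For general distributions no universal constants exist.

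**Proposition 1.** *For every $n\ge3$ and $T>0$, there is a row distribution with $p=2$, $\Sigma\succ0$, $d=1$ and $1\le K^2\le3$ such that, with probability at least $1-1/n-2^{1-n}$, the matrix $X$ has full column rank and $G>T$.*

The proof is in Appendix A. To refute the printed statement, fix any $c,C>0$. Choose $t$ so that (2) exceeds $1/2$ for $p=2$, $d=1$ and all $1\le K^2\le3$. For large $n$ we have $a,b<1/10$, so (1) would give $G<1$ with probability above $1/2$. This contradicts Proposition 1 with $T=1$.

## 3. Optimal Diagonal Preconditioning by Potential Reduction

Given a $p\times p$ matrix $M\succ0$, the best condition number attainable by diagonal scaling is
$$\kappa^*=\min\{\kappa:\ D\preceq M\preceq\kappa D\text{ for some diagonal }D\succ0\}.$$
Qu et al. (2020) compute it by a method of centers modeled on Ye (1995), and Qu et al. (2022) extend the method to two-sided scaling. Related methods are due to Boyd and El Ghaoui (1993) and Nesterov and Nemirovskii (1995).

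The original analysis first proves a decrease in potential between exact analytic centers. It then compares approximate and exact centers through an infinite sequence of Newton steps. We bound the change in potential directly, so exact centers never appear. The scaling and orthogonality argument is the standard one for the Nesterov–Todd direction (Nesterov and Todd (1997), Sturm and Zhang (1999)).

### 3.1. The Algorithm in Block Form

We work with symmetric matrices having three diagonal blocks, under the trace inner product. Define
$$A(D,\kappa)=(M-D)\oplus(\kappa D-M)\oplus D,\qquad P(D,\kappa)=\log\det A(D,\kappa),$$
$$\mathcal L_\kappa=\{(-E)\oplus\kappa E\oplus E:\ E\text{ diagonal}\}.$$
For $A,B\succ0$, let
$$r(A,B)=\|A^{1/2}BA^{1/2}-I\|_F=\sqrt{\operatorname{Tr}\big((AB-I)^2\big)}=r(B,A).$$

**Definition 2.** A *$\delta$-center* for $\kappa$ is a pair $(D,B)$, with $D$ diagonal, such that $A=A(D,\kappa)\succ0$, $B\succ0$, $B\perp\mathcal L_\kappa$, and $r(A_j,B_j)\le\delta$ for each block $j=1,2,3$.

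**Algorithm 1 (one iteration).**

*Step 1.* Put $s=\beta/\operatorname{Tr}(DA_2^{-1})$ and $\kappa'=\kappa-s$. Set $\bar A=A(D,\kappa')$ and $\bar B=B_1\oplus B_2\oplus(B_3+sB_2)$, so that $\bar B\perp\mathcal L_{\kappa'}$.

*Step 2.* Let $W\succ0$ satisfy $W\bar BW=\bar A$, and solve
$$W^{-1}\Delta A\,W^{-1}+\Delta B=\bar A^{-1}-\bar B,\qquad\Delta A\in\mathcal L_{\kappa'},\quad\Delta B\perp\mathcal L_{\kappa'}.$$
Define $(D',B')$ by $A(D',\kappa')=\bar A+\Delta A$ and $B'=\bar B+\Delta B$.

**Remark 2.** The condition $B\perp\mathcal L_\kappa$ says that $B_3+\kappa B_2-B_1$ has zero diagonal. Qu et al. (2020) require the whole matrix to vanish. That corresponds to allowing all symmetric $E$, and need not keep $D$ diagonal. The proof of Theorem 2 applies unchanged to either version.

### 3.2. Analysis without Exact Centers

As in the original proof, $(\delta+\beta)^2$ must be small compared with both $\delta$ and $\beta$.

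**Theorem 2.** *Let $\delta,\beta>0$ satisfy $10(\delta+\beta)^2\le\min\{\delta,\beta\}$, for example $\delta=\beta=1/40$. Algorithm 1 maps a $\delta$-center for $\kappa$ to a $\delta$-center for $\kappa'$, and*
$$P(D',\kappa')\le P(D,\kappa)-\beta/2.$$

*Proof.* The hypothesis gives $\delta+\beta\le1/20$.

*Step 1 lowers the potential by at least $\beta$.* The matrix $F=sA_2^{-1/2}DA_2^{-1/2}\succeq0$ has trace $\beta$, and $\bar A_2=A_2^{1/2}(I-F)A_2^{1/2}$. So $\bar A\succ0$ and $\log\det\bar A\le\log\det A-\beta$.

This step changes $B_2^{1/2}A_2B_2^{1/2}$ by $-sB_2^{1/2}DB_2^{1/2}$, and $D^{1/2}B_3D^{1/2}$ by $sD^{1/2}B_2D^{1/2}$. Since $B_2\preceq(1+\delta)A_2^{-1}$, each change has Frobenius norm at most $s\operatorname{Tr}(DB_2)\le(1+\delta)\beta$. Hence
$$\eta:=r(\bar A,\bar B)\le\sqrt3\,\delta+\sqrt2(1+\delta)\beta\le2(\delta+\beta)\le1/10.$$

*Step 2 recenters and raises the potential by at most $\beta/2$.* Put
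$$V=W^{-1/2}\bar AW^{-1/2}=W^{1/2}\bar BW^{1/2},\quad U=W^{-1/2}\Delta A\,W^{-1/2},\quad Q=W^{1/2}\Delta B\,W^{1/2}.$$
The Newton system says that $V^{-1}-V=U+Q$ is the orthogonal decomposition along the subspace $W^{-1/2}\mathcal L_{\kappa'}W^{-1/2}$. It therefore has a unique solution. Since $\|V^2-I\|_F=\eta$,
$$\|U\|_F^2+\|Q\|_F^2=\|V^{-1}-V\|_F^2\le\frac{\eta^2}{1-\eta}\le\frac{\min\{\delta,\beta\}}2.\tag{4}$$
As $\lambda_{\min}(V)^2\ge9/10$, both $V+U$ and $V+Q$ are positive definite. Next,
$$N:=(V+U)(V+Q)-I=(UV-VU)+UQ.$$
The commutator is skew-symmetric, and $\operatorname{Tr}(N^2)$ is at most the squared Frobenius norm of the symmetric part of $N$. By (4),
$$r\big(A(D',\kappa'),B'\big)=\sqrt{\operatorname{Tr}(N^2)}\le\|U\|_F\|Q\|_F\le\delta,$$
so $(D',B')$ is a $\delta$-center.

Finally, $\operatorname{Tr}(VU)=\operatorname{Tr}(\bar B\,\Delta A)=0$ and $\operatorname{Tr}(QU)=0$. Concavity of $\log\det$ gives
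$$P(D',\kappa')-\log\det\bar A\le\operatorname{Tr}(V^{-1}U)=\operatorname{Tr}\big((V+U+Q)U\big)=\|U\|_F^2\le\beta/2.\qquad∎$$

**Corollary 2.** *Starting from a $\delta$-center for $\kappa_0$, the iterates satisfy*
$$\kappa_k-\kappa^*\le3\kappa_0^2\,e^{-k\beta/(4p)}.$$
*For fixed $\beta$, accuracy $\epsilon$ is thus reached in $O(p\log(\kappa_0/\epsilon))$ Newton steps.*

*Proof.* Let $A,B$ be the matrices at iteration $k$. Strict feasibility gives $\zeta:=\kappa_k-\kappa^*>0$. Let $D^*$ be optimal, and put $\tilde A=A\big(\frac{\kappa_k+\kappa^*}{2\kappa_k}D^*,\kappa_k\big)$. From $M/\kappa^*\preceq D^*\preceq M$ and $0\prec D_0\preceq M$ we get
$$\tilde A\succeq\frac1{2\kappa_0}(\zeta M\oplus\zeta M\oplus M),\qquad A(D_0,\kappa_0)\preceq M\oplus\kappa_0M\oplus M.$$
Since $\tilde A-A\in\mathcal L_{\kappa_k}$, we have $\log\det(\tilde AB)\le\operatorname{Tr}(\tilde AB-I)=\operatorname{Tr}(AB-I)$. The eigenvalues $\mu_i$ of $AB$ lie within $\delta$ of $1$, so
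$$\log\det\tilde A-\log\det A\le\sum_i(\mu_i-1-\log\mu_i)\le\sum_i(\mu_i-1)^2\le3\delta^2.$$
With Theorem 2, these bounds give $p\log\big(\zeta^2/(8\kappa_0^4)\big)\le3\delta^2-k\beta/2$. The claim follows because $8e^{3\delta^2}<9$. ∎

## 4. Conclusion

The effect of column normalization on the condition number is controlled by one relative covariance bound, and the random scaling needs no probabilistic analysis of its own. The resulting theorem depends on the distribution only through the sub-Gaussian norm of the whitened rows. It recovers the bound of Qu et al. (2020) under the normalization their argument uses, and Proposition 1 shows that some such qualification is necessary. For their interior point method, the orthogonality that makes the Newton step recenter also bounds its effect on the potential.

## References

Barzilai D, Shamir O (2024) Simple relative deviation bounds for covariance and Gram matrices. arXiv:2410.05754.

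Boyd S, El Ghaoui L (1993) Method of centers for minimizing generalized eigenvalues. *Linear Algebra and its Applications* 188:63–111.

El Karoui N (2009) Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond. arXiv:0912.1950.

Heiny J (2022) Large sample correlation matrices: A comparison theorem and its applications. arXiv:2201.00916.

Hird M, Maire F, Negrea J (2026) A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714.

Jambulapati A, Li J, Musco C, Sidford A, Tian K (2020) Fast and near-optimal diagonal preconditioning. arXiv:2008.01722 (version 2, 2021).

Nesterov Y, Nemirovskii A (1995) An interior-point method for generalized linear-fractional programming. *Mathematical Programming* 69:177–204.

Nesterov Y, Todd MJ (1997) Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research* 22(1):1–42.

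Qu Z, Gao W, Hinder O, Ye Y, Zhou Z (2022) Optimal diagonal preconditioning. arXiv:2209.00809.

Qu Z, Ye Y, Zhou Z (2020) Diagonal preconditioning: Theory and algorithms. Preprint.

Sturm JF, Zhang S (1999) Symmetric primal-dual path-following algorithms for semidefinite programming. *Applied Numerical Mathematics* 29(3):301–315.

Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press).

Ye Y (1995) On the von Neumann economic growth problem. *Mathematics of Operations Research* 20(3):617–633.

## Appendix A: Proof of Proposition 1

Fix $n$ and let $0<\tau<1$. Take each row to be $(\xi,\ \xi+h\xi')$, where $\xi,\xi',h$ are independent. Here $\xi,\xi'$ are uniform signs, and $h$ equals $1$ with probability $n^{-2}$ and $\tau$ otherwise. Then
$$\Sigma=\begin{pmatrix}1&1\\1&1+\mathbb Eh^2\end{pmatrix}\succ0,$$
so $d=1$ and $K\ge1$. Since $\cosh x\le e^{x^2/2}$, the moment generating function of a row at $u$ is at most $e^{((u_1+u_2)^2+u_2^2)/2}$. Hence $K^2\le3$.

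Consider the event that every $h_i$ equals $\tau$ and the two sign vectors $(\xi_i)$ and $(\xi_i')$ are linearly independent. Its probability is at least $1-1/n-2^{1-n}$, and on it $X$ has rank two.

For a $2\times2$ matrix $A\succ0$, the function $\phi(k)=k+2+1/k$ satisfies $\phi(\kappa(A))=(\operatorname{Tr}A)^2/\det A$. Therefore
$$\frac{\phi(\kappa(A))}{\phi(\kappa(\operatorname{cor}A))}=\frac{(A_{11}+A_{22})^2}{4A_{11}A_{22}}.\tag{5}$$

Let $\tau\to0$. For each sign pattern in our event, $S$ and $\operatorname{cor}S$ tend to the all-ones matrix. Their condition numbers tend to infinity, and by (5) the ratio of these condition numbers tends to $1$.

Meanwhile $\Sigma$ tends to a positive definite matrix with unequal diagonal entries $1$ and $1+n^{-2}$. By (5), $\kappa(\Sigma)$ and $\kappa(\operatorname{cor}\Sigma)$ have distinct finite limits. It follows that
$$G=\kappa(\operatorname{cor}S)\left|\frac{\kappa(S)}{\kappa(\operatorname{cor}S)}\cdot\frac1{\kappa(\Sigma)}-\frac1{\kappa(\operatorname{cor}\Sigma)}\right|\longrightarrow\infty.$$
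There are finitely many sign patterns, so $G>T$ throughout the event once $\tau$ is small enough. ∎
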